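\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\OPT}{\mathrm{OPTn}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{A Study on the Largest Gain\\ from Splitting Server Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A supplier splits a fixed service rate into $m$ first-come-first-served queues
with tolls. Customers know their own job sizes, see all waiting times and may
balk. Shen showed that splitting brings no extra revenue if the tolls are equal
and the sizes are equal, and conjectured that the second condition can be
dropped. We remove both conditions and study the gain, the ratio of the revenue
to that of the best single server. If the sizes differ by a factor of at most
$\Delta$, the gain is at most $m-1+\lceil\Delta\rceil$ for general arrivals, and
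at most $m-1+\Delta$ for Poisson arrivals with bounded patience. Both bounds are
tight for all $m\ge2$ and $\Delta\ge1$. With $K$ different tolls, any number of
servers and general arrivals, the worst-case gain is exactly $K$ for $\Delta=1$.
For $\Delta>1$ it is at most $K+(\lceil2\Delta\rceil-1)/2$, and this is tight
when the fractional part of $\Delta$ is at most $1/2$ (with nonlinear waiting
costs if $\Delta$ is an integer). In particular, the conjecture fails in this
model for every $\Delta>1$.

\keywords{multi-server system \and revenue optimization \and observable queues
\and admission price}
\end{abstract}

\section{Introduction}
Consider a supplier who owns a fixed amount of computing power. He can run it as
one fast server, or divide it into slower servers and price each of them
separately, as is done with VIP queues and express lanes. One fast server never
leaves capacity unused while somebody waits. On the other hand, several servers
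can charge different customers different prices, and can keep long jobs out of
the way of short ones. We ask how much these two advantages can be worth.

Our starting point is Naor's model \cite{naor}. An arriving customer looks at
the queue, and either balks with utility $0$ or pays a toll $\theta$ and joins.
If he joins and spends time $T$ in the system, his utility is $R-cT-\theta$,
where the reward $R$ and the waiting cost $c>0$ depend on his class. We allow any
strictly decreasing \emph{valuation} $v(T)$ in place of $R-cT$, and call the
valuations of Naor's form \emph{linear}.

Shen \cite{shen} extended the model to $m$ servers with rates $\mu_j$ and tolls
$\theta_j$, where the sum of the rates is fixed and each customer picks the queue
that is best for him. His theorem says that if the waiting times are visible, the
tolls are equal and the job sizes are equal, then splitting cannot beat the best
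single server. He conjectured that equal tolls alone are enough, and asked where
the boundary of profitable splitting lies. This is the closest earlier result
that we know. Bodas et al.\ \cite{bgm,bm} study parallel queues with tolls when
the queues cannot be observed. In a model of that kind, Chau et al.\ \cite{chau}
show that an equal-price partition does not raise profit when congestion is
measured by the mean M/G/1 delay. Sunar et al.\ \cite{sunar} show that dedicated
observable queues can give higher welfare than a pooled multi-server queue, and
Hassin et al.\ \cite{hassin} divide a capacity budget in a loss system.

We keep the information assumption of Shen's theorem and drop its two
restrictions. Theorem~\ref{thm:upper} bounds the gain from splitting in terms of
the number $K$ of different tolls and the ratio $\Delta$ of the largest size to
the smallest. Shen's theorem is the case $K=\Delta=1$. Theorem~\ref{thm:lower}
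gives matching examples, apart from a gap of $1/2$ for some values of $\Delta$.
The two advantages of splitting turn out to add rather than multiply.
Theorem~\ref{thm:poisson} finds the exact worst case for $m$ servers and Poisson
arrivals with bounded patience. Theorem~\ref{thm:iid} shows that Shen's theorem
does not extend to any nonconstant size distribution with finite mean, even if
the sizes are independent of everything else.

Some of our tools are borrowed. Charging rejected jobs to a busy period comes
from online scheduling, where it shows that greedy scheduling of equal-length
jobs is $2$-competitive \cite{baruah,goldman}. It has to be refined here, because
we need the factor $1$ for equal sizes. Classes with geometrically spaced values
are a standard device in price discrimination; see \cite{bergemann}. Sample-path
comparisons for impatient customers appear in \cite{bhatt}, and the description
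of a last-come-first-served busy period as a branching process is classical; see
\cite{legall}.

\section{Splitting strategy for G/G/1 queue(s)}
In this section neither the tolls nor the sizes have to be equal, and nothing is
assumed about the arrival process.

We normalize the total resource so that $\sum_{j=1}^m\mu_j=1$, with all
$\mu_j>0$ and $\theta_j\ge0$. Every server starts empty and works
first-come-first-served. An \emph{arrival schedule} lists the customers in order
of arrival, each with an arrival time, a size $s$ and a valuation $v$. It may be
random, but it does not depend on the system. Finitely many customers arrive in
any bounded time, and simultaneous arrivals are handled in the order of the list.
A customer knows his size and sees the waiting time $w_j$ at every server. He
joins a server that maximizes $v(w_j+s/\mu_j)-\theta_j$ if this maximum is
nonnegative, and balks otherwise. Ties between servers are broken arbitrarily.

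The \emph{revenue} on a finite schedule is the expected sum of the tolls paid. On
an infinite schedule it is the upper limit, as $t\to\infty$, of the expected
tolls paid by time $t$, divided by $t$. A finite example can be repeated with
long pauses, and then gives the same ratio of revenue rates.

\begin{definition}[$\Delta$-bounded arrivals]
All job sizes lie in $[1,\Delta]$. The lower end $1$ only fixes the unit of time.
\end{definition}
\begin{definition}[$K$-toll strategy]
A splitting strategy whose tolls take exactly $K$ different values.
\end{definition}
\begin{definition}[OPTn and gain]
The \emph{pooled server} is a single server of rate $1$. Following \cite{shen},
$\OPT$ denotes the supremum of its revenue over all constant tolls. The
\emph{gain} of a splitting strategy is its revenue divided by $\OPT$.
\end{definition}

Put $h(1)=0$ and $h(\Delta)=(\lceil2\Delta\rceil-1)/2$ for $\Delta>1$.

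\begin{theorem}\label{thm:upper}
Under $\Delta$-bounded arrivals, the revenue of a $K$-toll strategy with $m$
servers is at most
\[
\min\{K+h(\Delta),\ m-1+\lceil\Delta\rceil\}\cdot\OPT .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For suitable $\Delta$-bounded arrivals, the gain of a $K$-toll strategy can be
arbitrarily close to
\begin{itemize}
\item[(a)] $K-1+\lceil\Delta\rceil$, for every $\Delta\ge1$ and every number
$m\ge\max\{K,2\}$ of servers, with linear valuations;
\item[(b)] $K+\Delta-\frac12$, for every integer $\Delta\ge2$, with $2\Delta+K$
servers and nonlinear valuations.
\end{itemize}
\end{theorem}

Taking $K=m$ in (a) shows that $m-1+\lceil\Delta\rceil$ is the exact worst case
for $m\ge2$ servers. If $\Delta=1$, or the fractional part of $\Delta$ lies in
$(0,\frac12]$, then $h(\Delta)=\lceil\Delta\rceil-1$. Together with (b), this
shows that $K+h(\Delta)$ is the exact worst case for $K$ tolls whenever the
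fractional part of $\Delta$ is at most $\frac12$. Taking $K=1$ in (a) refutes the
conjecture of \cite{shen}: however little the sizes vary, equal-toll splitting
can almost double the revenue.

The upper bound rests on the following lemma, in which $x^+=\max\{x,0\}$.

\begin{lemma}\label{lem}
In any split system, let $G$ be a set of servers with a common toll $\theta$ and
total rate $\sigma$. On every finite $\Delta$-bounded schedule, the number of
customers who join $G$ is at most $1+\xi$ times the number who join the pooled
server with toll $\theta$, where
\begin{equation}\label{eq:xi}
\xi=\min\bigl\{h(\Delta),\ \bigl(\sigma(\Delta+\tfrac12)-\tfrac12\bigr)^+\bigr\}.
\end{equation}
If $G$ consists of one server, the same holds with
\begin{equation}\label{eq:xi1}
\xi=\min\bigl\{\lceil\Delta\rceil-1,\ \bigl(\sigma(\Delta+1)-1\bigr)^+\bigr\}.
\end{equation}
\end{lemma}

We run the split system and the pooled server on the same schedule. Call a
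customer \emph{regular} if he joins the pooled server, and \emph{extra} if he
joins $G$ but balks at the pooled server. Since valuations are strictly
decreasing, we have two facts.
\begin{itemize}
\item[(F1)] A customer who joins $G$ takes a server of $G$ that finishes his job
earliest.
\item[(F2)] An extra customer finishes strictly earlier in $G$ than he would have
finished at the pooled server. In particular, he does not find the pooled server
empty.
\end{itemize}

Cut the schedule into \emph{blocks}, starting a new block at each regular
customer who finds the pooled server empty. By (F2), nobody joins $G$ before the
first block. It suffices to prove the inequality within each block. Everyone who
joins $G$ after the last extra customer of a block is regular, and $\xi\ge0$. So
we may assume that the block has an extra customer, and cut it off just after the
last one. From now on we count only the customers of this shortened block, and we
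measure time from its first arrival.

Let $M$ customers join $G$, and let the regular customers have sizes
$s_1,\dots,s_n$ in order of arrival. We have to show that $M-n\le\xi n$. Write
\begin{gather*}
L_0=0,\qquad L_l=s_1+\dots+s_l,\qquad L=L_n,\qquad H=L+1,\\
Y_1=0,\qquad Y_l=L_{l-1}+1\quad(2\le l\le n).
\end{gather*}
For $j\in G$, let $p_j$ be the number of customers who join server $j$ up to and
including its last extra customer, with $p_j=0$ if it has none. Put
$y_j=p_j/\mu_j$. The other customers who join $j$ are called \emph{late}. They are
all regular, and we denote their total size by $z_j$. The proof of the lemma has
three steps.

\medskip\noindent
Step 1. For each $j\in G$ we have $y_j<H$ and $z_j\le\mu_j(\Delta H-y_j)$. If the
$l$-th regular customer is late at server $j$, then $y_j\le Y_l$.

\begin{proof}
Consider an extra customer of size $s$ who comes after exactly $l$ regular
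customers and starts service at server $j$ at time $e$. The pooled server would
have finished his job at time $L_l+s$, so (F2) gives $e+s/\mu_j<L_l+s$. Since
$(s-1)/\mu_j\ge s-1$, we get
\begin{equation}\label{eq:extra}
e+1/\mu_j<L_l+1\le H .
\end{equation}
If he is the last extra customer at $j$, then $p_j-1$ jobs of size at least $1$
are served there between times $0$ and $e$. Hence $y_j\le e+1/\mu_j<L_l+1$. This
proves $y_j<H$. It also proves the last claim, because a late customer at $j$
comes after all extra customers at $j$. (If the first regular customer is late at
$j$, then $p_j=0$, since he opens the block.)

The last customer of the block is extra. Let him start service at server $i$ at
time $e$. Every earlier customer could have started at $i$ by time $e$. By (F1)
and \eqref{eq:extra}, every earlier customer who joins $G$ therefore finishes by
time
\[
e+\Delta/\mu_i\le\Delta(e+1/\mu_i)<\Delta H .
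\]
If $z_j>0$, the last late customer at $j$ finishes no earlier than
$(p_j+z_j)/\mu_j$, and so $z_j\le\mu_j(\Delta H-y_j)$. If $z_j=0$, this follows
from $y_j<H$. \qed
\end{proof}

\noindent
Step 2. Let $\phi(y)=(H-y)/(\Delta H-y)$ for $0\le y<H$. Then
\begin{equation}\label{eq:key}
M-n<\sigma H-B,\qquad\text{where } B=\sum_{l=1}^n s_l\,\phi(Y_l).
\end{equation}

\begin{proof}
Let $r$ be the number of regular customers who are not late. Then
$M=\sum_jp_j+n-r$, that is,
\[
M-n=\sigma H-\Bigl(r+\sum_{j\in G}\mu_j(H-y_j)\Bigr).
\]
By Step 1, $\mu_j(H-y_j)\ge z_j\phi(y_j)$. The inequality is strict at the server
of the last customer, where $z_j=0$. The function $\phi$ is nonincreasing and
$\phi(0)=1/\Delta$. If the $l$-th regular customer is late at $j$, he contributes
$s_l\phi(y_j)\ge s_l\phi(Y_l)$ to $z_j\phi(y_j)$. If he is not late, he
contributes $1\ge s_l/\Delta\ge s_l\phi(Y_l)$ to $r$. Thus the expression in the
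large parentheses exceeds $B$. \qed
\end{proof}

\noindent
Step 3. We have $M-n\le\xi n$.

\begin{proof}
If $\Delta=1$, then $\phi\equiv1$, $B=n$ and $H=n+1$. So \eqref{eq:key} gives
$M-n<1$, that is, $M\le n$. From now on let $\Delta>1$ and $M>n$. We have
\begin{gather*}
\phi(Y_1)=\frac{L-L_0}{\Delta L},\qquad
\phi(Y_l)=\frac{L-L_{l-1}}{\Delta L+\Delta-1-L_{l-1}}\quad(l\ge2),\\
\sum_{l=1}^n s_l(L-L_{l-1})=\frac12\Bigl(L^2+\sum_{l=1}^n s_l^2\Bigr).
\end{gather*}
The denominators are at most $\Delta(L+1)$, and $\sum_ls_l^2\ge L$. Hence
\begin{equation}\label{eq:B1}
B\ge\frac{L}{2\Delta}.
\end{equation}
If $L\ge n\Delta-1$, then $s_1\ge\Delta-1$ and the denominators are at most
$\Delta L$. Using $\sum_ls_l^2\ge L^2/n$, we get in this case
\begin{equation}\label{eq:B2}
B\ge\frac{(n+1)L}{2n\Delta}.
\end{equation}

\begin{itemize}
\item[(i)] \emph{The first term of \eqref{eq:xi}.} We use $\sigma\le1$ in
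\eqref{eq:key}. If $L<n\Delta-1$, then by \eqref{eq:B1}
\[
M-n<1+(n\Delta-1)\Bigl(1-\frac1{2\Delta}\Bigr)
=n\Bigl(\Delta-\frac12\Bigr)+\frac1{2\Delta}.
\]
Otherwise \eqref{eq:B2} and $L\le n\Delta$ give
\[
M-n<1+n\Delta\Bigl(1-\frac{n+1}{2n\Delta}\Bigr)
=n\Bigl(\Delta-\frac12\Bigr)+\frac12 .
\]
In both cases $2(M-n)<n(\lceil2\Delta\rceil-1)+1$. Both sides are integers, so
$M-n\le n\,h(\Delta)$.

\item[(ii)] \emph{The second term of \eqref{eq:xi}.} By \eqref{eq:key} and
\eqref{eq:B1},
\[
1\le M-n<\sigma+L\Bigl(\sigma-\frac1{2\Delta}\Bigr).
\]
As $\sigma\le1$, the coefficient of $L$ must be positive, and we may replace $L$
by $n\Delta$. For $n\ge2$ this gives
\[
M-n<\sigma+n(\sigma\Delta-\tfrac12)\le n\bigl(\sigma(\Delta+\tfrac12)-\tfrac12\bigr).
\]
For $n=1$ we have $B=L/\Delta$, and the same argument gives
$M-1<\sigma(\Delta+1)-1\le\sigma(\Delta+\frac12)-\frac12$.

\item[(iii)] \emph{One server.} If $G=\{j\}$, nobody is late. By Step 1,
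$M=p_j<\sigma H\le\sigma(n\Delta+1)$. Hence $M\le n\lceil\Delta\rceil$ and
$M\le n\sigma(\Delta+1)$, which gives \eqref{eq:xi1}.
\end{itemize}
This completes the proof of Lemma~\ref{lem}. \qed
\end{proof}

With the lemma in hand, we turn to the two theorems.

\begin{proof}[Theorem \ref{thm:upper}]
Divide the servers into $K$ groups according to their tolls. Let $\sigma_g$ be
the total rate of group $g$, and let $\xi_g$ be given by \eqref{eq:xi}. Apply
Lemma~\ref{lem} to the arrivals up to time $t$, take expectations and let
$t\to\infty$. This shows that group $g$ earns at most $(1+\xi_g)\OPT$. If at most
one $\xi_g$ is positive, then $\sum_g\xi_g\le h(\Delta)$. If at least two are
positive, then $\Delta>1$, and summing over the positive ones gives
\[
\sum_g\xi_g\le\Bigl(\Delta+\frac12\Bigr)\sum_g\sigma_g-2\cdot\frac12
=\Delta-\frac12\le h(\Delta).
\]
So the revenue is at most $(K+h(\Delta))\OPT$.

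Next, treat each server as its own group and use \eqref{eq:xi1}. If at most one
$\xi_j$ is positive, their sum is at most $\lceil\Delta\rceil-1$. Otherwise it is
at most $(\Delta+1)-2$. So the revenue is also at most
$(m-1+\lceil\Delta\rceil)\OPT$. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:lower}]
Let $1/\eps\ge2$ be an integer, let $q=\lceil\Delta\rceil$, and let $\eta>0$ be
sufficiently small in terms of $\eps$ and $\Delta$. We first construct
\emph{base servers} with toll $1$ and total rate $1-\eta$, and at most $2q+2$
\emph{base customers}, with the following properties. The base servers earn $M$.
The pooled server earns at most $(1+2\eps)n$ at every toll. Every base customer
has a negative valuation at any server of rate at most $\eta$.

\smallskip\noindent
\emph{Base for (a), with $M=q$ and $n=1$.} There is one base server. Put
$\tau=1/(1-\eta)$. A customer of size $s$ has the linear valuation
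\[
v(T)=1+\eps-\eps\,\frac{T-s}{\tau-1}.
\]
It is negative for $T\ge s/\eta$ when $\eta$ is small. If $\Delta>1$, a customer
of size $\Delta$ arrives first, at time $0$. Then $q$ customers of size $1$
arrive at times $0,\tau,\dots,(q-1)\tau$.

At the base server the large customer has valuation $1+\eps-\eps\Delta<1$, and
balks. Each unit customer finds the server idle, has valuation $1$, and joins. At
the pooled server nobody pays more than $1+\eps$, and at any toll up to $1+\eps$
the first customer joins. If $\Delta>1$, each later customer then faces a wait of
at least $\Delta-(q-1)\tau$. This tends to $\Delta-q+1>0$ as $\eta\to0$, while
$\tau-1\to0$. So his valuation is negative and he balks. If $\Delta=1$, there is
no later customer.

\smallskip\noindent
\emph{Base for (b), with $M=2q+1$ and $n=2$.} Here $\Delta=q\ge2$. There is one
server of rate $1/\alpha$, where $\alpha=q+\frac34$, and there are $2q-1$ servers
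of rate $1/\beta$, where $1/\alpha+(2q-1)/\beta=1-\eta$. At $\eta=0$ this gives
$\beta=2q+1-2/(4q-1)$. So for small $\eta$ we have
\[
2q+\tfrac12<\beta<2q+1,\qquad\text{and hence}\qquad(q+1)\alpha<q\beta .
\]
Each customer has a deadline $d$, and $v(T)=-T$ for $T>d$. For $T\le d$, a large
customer (size $q$) has $v(T)=1+2\eps-\eps T/d$, and a small customer (size $1$)
has $v(T)=1+\eps-\eps T/d$. The following customers arrive at time $0$, in this
order.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
customer & deadline & split system & pooled, toll $\le1+\eps$\\
\hline
one large & $q$ & balks & joins, $T=q$\\
one small & $\alpha$ & joins the fast server & balks, as $q+1>\alpha$\\
one large & $(q+1)\alpha$ & joins the fast server & joins, $T=2q$\\
$2q-1$ small & $\beta$ & one joins each slow server & balk, as $2q+1>\beta$\\
\hline
\end{tabular}
\end{center}
At a toll above $1+\eps$, only the two large customers can join the pooled
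server, and neither pays more than $1+2\eps$. A server of rate at most $\eta$
misses every deadline. So the three properties hold.

\smallskip\noindent
\emph{Adding the other tolls.} Divide the remaining rate $\eta$ among $m-1$
\emph{spare servers} in case (a), and among $K$ spare servers in case (b). Let
their rates satisfy $\rho_{k+1}=\eps^2\rho_k$. Spare server $k$ has toll $\eps^k$
if $k\le K-1$, and toll $1$ otherwise. For each $k\le K-1$, add $n\eps^{-k}$
customers of size $1$ with valuation
\[
v_k(T)=\eps^k(1+\eps-\eps\rho_kT).
\]
They arrive after the base customers, and so far apart that each finds the system
empty. Such a customer has utility $0$ at spare server $k$. His valuation is
negative at every slower server, and every faster server charges at least
$\eps^{k-1}>(1+\eps)\eps^k$. So he joins spare server $k$, and the total revenue
is $M+(K-1)n$.

Now let the pooled server charge $\theta$. If $\theta>(1+\eps)\eps$, only base
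customers can join, and it earns at most $(1+2\eps)n$. Otherwise the base
customers pay $O(\eps)$ in total. If $K\ge2$, let $k\le K-1$ be the largest index
with $\theta\le(1+\eps)\eps^k$. The added customers then pay at most
\[
(1+\eps)\eps^k\sum_{i\le k}n\eps^{-i}\le\frac{1+\eps}{1-\eps}\,n .
\]
Therefore $\OPT\le n+O(\eps)$. As $\eps\to0$, the resulting lower bound on the
gain tends to $M/n+K-1$. Since $\OPT\ge n$, this is the limit of the gain, as
claimed. \qed
\end{proof}

These bounds need no knowledge of the demand. For example, a shop with identical
orders can at most double its revenue by opening VIP counters at a second price,
however many counters it opens. A shop with one price, whose longest order takes
at most one and a half times as long as its shortest, is in the same position. In
both cases the factor $2$ cannot be lowered.

\section{Splitting strategy for M/G/1 queue(s)}
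The schedules of Theorem~\ref{thm:lower} are carefully timed. We now show that
for $m$ servers, memoryless arrivals remove only the rounding in the bound.

\begin{definition}[Poisson arrivals with bounded patience]
The arrival times form a Poisson process. The pairs $(s,v)$ are i.i.d.\ and
independent of these times, and $v(T_0)<0$ always holds for some constant $T_0$.
\end{definition}

\begin{theorem}\label{thm:poisson}
Under $\Delta$-bounded Poisson arrivals with bounded patience, the revenue of a
strategy with $m$ servers is at most $(m-1+\Delta)\OPT$. For every
$\Delta\ge1$, $K\ge1$ and $m\ge\max\{K,2\}$, there are such arrivals, with
finitely many classes and linear valuations, for which a $K$-toll strategy with
$m$ servers has gain arbitrarily close to $K-1+\Delta$.
\end{theorem}

Fix a server $j$ and its toll $\theta$. Say that a customer \emph{tolerates} a
wait $w\ge0$ if $v(w+s)\ge\theta$. He then tolerates every shorter wait. The
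pooled server with toll $\theta$ admits exactly the customers who tolerate its
wait. Server $j$ admits only customers who tolerate its wait, because
$s/\mu_j\ge s$. Let $U_D$ be an auxiliary queue that serves every job in time
$D$ and admits exactly the customers who tolerate its wait. Let $\gamma(D)$ be
its long-run throughput. We prepare the upper bound in two steps.

\medskip\noindent
Step 1. The pooled server has throughput at least $\gamma(\Delta)$, and server
$j$ has throughput at most $\gamma(\min\{\Delta,1/\mu_j\})$.

\begin{proof}
Suppose that a queue $X$ has service times at most $D$ and admits everybody who
tolerates its wait. Suppose that a queue $X'$ has service times at least $D$ and
admits only customers who tolerate its wait. We claim that $X'$ is never ahead of
$X$ in the number of admissions.

If the claim fails, consider the first customer who puts $X'$ ahead. Before him
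the counts are equal, and for each $i$ the $i$-th admission to $X$ came no later
than the $i$-th admission to $X'$. By induction on $i$, the $i$-th departure from
$X$ is no later than the $i$-th departure from $X'$. So his wait at $X$ is at
most his wait at $X'$, and $X$ admits him too. This is a contradiction.

Apply the claim to the pooled server and $U_\Delta$, and then to $U_D$ and server
$j$ with $D=\min\{\Delta,1/\mu_j\}$. \qed
\end{proof}

\noindent
Step 2. The function $D\gamma(D)$ is nondecreasing.

\begin{proof}
Let $\lambda(w)$ be the arrival rate of customers who tolerate $w$. We may assume
$\lambda(0)>0$. Keep the admissions of $U_D$ as they are, but serve the jobs in
preemptive last-come-first-served order. This does not change the workload. A job
admitted at workload $w$ is now in service exactly while the workload falls
through $(w,w+D]$, and it passes each of these levels once. The levels at which
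it is interrupted by new jobs form a Poisson process of intensity
$\lambda(\cdot)$ on that interval. Summing over the generations of this branching
process, the mean number of jobs in a busy period is
\[
b(D)=1+\sum_{k\ge1}\int\prod_{i=1}^k\lambda(w_i)\,
\mathbb{I}[w_{i-1}<w_i\le w_{i-1}+D]\;dw_1\cdots dw_k ,\qquad w_0=0 .
\]
This is nondecreasing in $D$. It is finite, because $\lambda(w)=0$ for
$w\ge T_0$, so that the $k$-th term is at most $(\lambda(0)T_0)^k/k!$. An idle
period has mean $1/\lambda(0)$. By the renewal-reward theorem,
\[
D\gamma(D)=\frac{D\,b(D)}{D\,b(D)+1/\lambda(0)},
\]
which is nondecreasing. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:poisson}]
By the two steps, server $j$ earns at most
\[
\max\{1,\mu_j\Delta\}\,\theta\,\gamma(\Delta)\le\bigl(1+\mu_j(\Delta-1)\bigr)\OPT .
\]
Summing over $j$ gives the upper bound.

For the lower bound, take a small $\eps>0$ and put $d=\eps^{-2K}$,
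$c=\eps/(3d)$ and $T_0=\Delta+2d+2+1/c$. The servers are as follows.
\begin{itemize}
\item For $1\le k\le K-1$, server $k$ has rate $\rho_k=\eps^{2k}$ and toll
$\theta_k=\eps^{k-3K}$.
\item Another $m-K$ servers have toll $1$, rates below $1/T_0$ and total rate at
most $\eps$. Nobody will use them.
\item The \emph{main server} has toll $1$ and the remaining rate $1/\tau$, where
$1<\tau\le1+O(\eps)$.
\end{itemize}
Put $\delta=(\Delta-1)(\tau-1)/2$ if $\Delta>1$, and $\delta=1$ if $\Delta=1$.
For small $\eps$ we have $0<\delta\le1$ and $\tau<2$. The classes are as follows.
\begin{itemize}
\item For $1\le k\le K-1$, class $k$ has size $1$, arrival rate
$\lambda_k=1/(\Delta\theta_k)$ and valuation $\theta_k(1+\eps-\eps\rho_kT)$.
\item The \emph{small} class has size $1$, arrival rate $\Lambda$ and valuation
$1+c(2d+1-T)$.
\item If $\Delta>1$, the \emph{large} class has size $\Delta$, arrival rate
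$\Lambda$ and valuation $1+c(2d+\delta+\Delta-T)$.
\end{itemize}
All valuations are negative at $T_0$, and small and large customers never pay
more than $1+\eps$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $\eps$ fixed.

We use one estimate twice. Suppose that every customer of a class with arrival
rate $\Lambda$ joins a certain server when its wait is at most $p$, where
$p\le T_0$. If the wait at time $t\ge\delta$ is at most $p-\delta$, it was at
most $p$ throughout $[t-\delta,t]$. Then every arrival of the class in this
interval joined and added at least $1$ to the wait, so there were at most $p$ of
them. Hence
\begin{equation}\label{eq:sat}
\Pr[\text{wait at time }t\le p-\delta]\le
\Pr[\mathrm{Poisson}(\Lambda\delta)\le T_0]=o(1/\Lambda).
\end{equation}

\emph{The split system.} Small and large customers can use only the main server.
Small ones join it when the wait is at most $p=2d-(\tau-1)$, and large ones when
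it is at most $2d+\delta-\Delta(\tau-1)=p-\delta$. By \eqref{eq:sat}, large
customers join at rate $o(1)$, and the wait exceeds $p-\delta\ge d$ with
probability $1-o(1)$. So the main server is almost always serving unit jobs, and
it earns at least $1/\tau-o(1)$.

The valuation of class $k$ is less than $\theta_k/\eps$, and it is negative for
$T\ge1/(\eps^2\rho_k)$, in particular for $T\ge d$. So class $k$ uses only server
$k$ and the main server. It follows that server $k$ is busy for a fraction of at
most $\lambda_k/\rho_k\le\eps$ of the time. A customer of class $k$ joins server
$k$ whenever it is idle and the wait at the main server exceeds $d$. Thus server
$k$ earns at least $(1-\eps-o(1))/\Delta$.

\emph{The pooled server.} Let the toll be $\theta\le1+\eps$. If $\Delta=1$, the
throughput is at most $1$. If $\Delta>1$, large customers join when the wait is
at most $p=2d+\delta+(1-\theta)/c$, and small ones when it is at most $p-\delta$.
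By \eqref{eq:sat}, small customers join at rate $o(1)$, uniformly in $\theta$.
Large customers join at rate at most $1/\Delta$, and the remaining classes at
rate at most $\sum_k\lambda_k=O(\eps)$.

If $\theta>1+\eps$, only the classes $k$ can join. If any of them does, let $k$
be the largest index with $\theta\le(1+\eps)\theta_k$. The revenue is then at
most
\[
(1+\eps)\theta_k\sum_{i\le k}\lambda_i\le\frac{1+\eps}{(1-\eps)\Delta}.
\]

Hence $\OPT\le1/\Delta+O(\eps)+o(1)$, while the split system earns at least
$1+(K-1)/\Delta-O(\eps)-o(1)$. Let $\Lambda\to\infty$ and then $\eps\to0$. The
lower limit of the gain is at least $K-1+\Delta$. It is no larger, because the
split system earns at most $1+(K-1)/\Delta$, while the pooled server with toll
$1$ earns at least $1/\Delta-o(1)$ by \eqref{eq:sat}. \qed
\end{proof}

\section{Splitting strategy for queue(s) with independent sizes}
So far, our examples have tied the size of a job to the valuation of its owner.
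One might hope to save the conjecture by making the sizes independent of
everything else. This does not work either. Here the supplier knows the size
distribution, but fixes his toll before the sizes are drawn.

\begin{theorem}\label{thm:iid}
Let the sizes be i.i.d.\ and positive, with a finite mean. The following are
equivalent.
\begin{itemize}
\item[(i)] For every finite list of arrival times and linear valuations, no
equal-toll splitting strategy earns more than $\OPT$.
\item[(ii)] The size is almost surely constant.
\end{itemize}
If (ii) fails, then (i) already fails for two servers of rate $\frac12$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} with $K=\Delta=1$ shows that (ii) implies (i). Suppose
that (ii) fails, and let $S,S'$ be the sizes of the first two customers. The
variables $2S'$ and $S+S'$ have the same mean. Their distributions differ, since
$\mathbb{E}e^{-2S'}>(\mathbb{E}e^{-S'})^2$. So neither distribution function lies
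below the other everywhere. By right continuity, there are $d>0$ and
$\delta\in(0,1)$ with
\[
a=\Pr[2S'\le d]\ >\ a'=\Pr[S+S'\le d+\delta].
\]
Let $N+1$ customers arrive at time $0$. The first has valuation $1+2\eps-cT$, the
second has $1+d-T$, and the others have $1+\eps-cT$, where $0<\eps<1$.

Take two servers of rate $\frac12$ with toll $1$. The second customer finds an
idle server, so he joins with probability $a$. As $c\to0$, all the others join
with probability tending to $1$. The revenue therefore tends to $N+a$.

Now let the pooled server charge $\theta$. If $\theta<1-\delta$, it earns at most
$(1-\delta)(N+1)$. If $\theta>1+\eps$, only the first two customers can join, and
it earns at most $4+d$. Fix $N$ so large that both numbers are less than $N$. For
the remaining tolls, the first customer joins whenever $cS\le\eps$, and then the
second joins only if $S+S'\le d+\delta$. So the revenue is at most
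\[
(1+\eps)\bigl(N+a'+\Pr[cS>\eps]\bigr).
\]
Choose $\eps$ with $(1+\eps)(N+a')<N+a$, and then choose $c$ small enough. The
two servers now earn strictly more than $\OPT$. \qed
\end{proof}

\section{Conclusion and Future work}
For customers who know their sizes and see the waiting times, we have found the
worst-case gain from splitting into $m\ge2$ servers when the sizes lie in
$[1,\Delta]$. It is $m-1+\lceil\Delta\rceil$ for general arrivals, and
$m-1+\Delta$ for Poisson arrivals with bounded patience. We have also bounded the
gain by $K+h(\Delta)$ for $K$ tolls and any number of servers. Splitting is
guaranteed to be useless if $K=\Delta=1$, and in no other case.

Some gaps remain when the number of servers is unrestricted. If the fractional
part of $\Delta$ exceeds $\frac12$, we know only that the worst-case gain with
$K$ tolls lies between $K-1+\lceil\Delta\rceil$ and
$K-\frac12+\lceil\Delta\rceil$. The same gap is left for integers $\Delta\ge2$ if
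only linear valuations are allowed. For Poisson arrivals with bounded patience it
lies between $K-1+\Delta$ and $K+h(\Delta)$.

Our proofs use the fact that customers know their completion times exactly. They
do not cover random sizes when customers see only the number of jobs in each
queue. It would be interesting to know whether equal-toll splitting can ever help
in that setting, with Poisson arrivals and one exponential size distribution for
all classes.

\end{document}
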